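# A Short Proof of Monopoly Concentration in Stochastic Popularity Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper revisits the popularity model of Ravazzi, Frasca, and Cocca, in which users engage with competing channels under social influence, popularity feedback, and content quality. Their metastability theorem says that the invariant distribution concentrates on the monopoly states as the quality weights vanish, the numbers of users and channels being fixed and the popularity weights staying away from zero. We prove it by substituting one elementary inequality into the equation that defines an invariant distribution. The argument needs no analysis of trajectories and no ergodic theorem. It applies to every influence network and gives an explicit error bound at least as strong as the original one. When quality has zero weight and all popularity weights are positive, the same inequality proves the winner-takes-all theorem without its connectivity assumption.

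## 1 Introduction

Online platforms give more exposure to content that has already attracted an audience, and this feedback can let one channel capture all the attention. Ravazzi, Frasca, and Cocca [1] describe this effect through a Markov chain that extends the deterministic model of [2]. The chain is absorbed in a monopoly if users ignore quality, and is ergodic if all users take quality into account and all qualities lie in $(0,1)$. The main result [1, Theorem 5] connects these regimes: when quality has a small weight, the invariant distribution puts almost all its mass on the monopolies.

Results of this kind are classical for Markov chains with rare mutations. A standard approach finds the recurrent classes of the unperturbed chain and then passes to the limit [3, 4]. Quantitative versions rely on expected waiting times [5] or, in a recent opinion model, on Kac's return-time formula [6].

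For the popularity model, the only published argument we know is the one in [1], which has four stages. First, a separate theorem and an auxiliary lemma bound the probability of leaving a monopoly. Second, a most popular channel is selected at each time, and the probability of jumping to its monopoly is estimated. Third, the two estimates are combined into a recursion in time, which is solved. Fourth, the ergodic theorem and dominated convergence transfer the result to the invariant distribution.

This paper gives a proof in which time does not appear. One inequality (Lemma 1) covers both staying in a monopoly and entering one. Inserting it into the invariance equation and summing over the channels proves the concentration theorem (Theorem 4). **The complete proof consists of Appendices A and E.** Its only outside tools are the inequalities of Bernoulli and Jensen. Unlike the perturbation approach, it needs neither a classification of states nor a compactness argument, and it gives a rate.

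Two ideas are borrowed. The one-step jump to a monopoly, with a probability bound of the form $(\beta_{\min}/m)^{nm}$, comes from the proof in [1]. Balancing the stationary flows into and out of a set is a textbook device [7, Chapter 1]. Our contribution is to reduce the theorem to these two ideas through a single inequality.

Section 2 presents the model and the inequality. Section 3 treats absorption, and Section 4 recalls ergodicity. Section 5 contains the residence-time estimates and the main theorem. Section 6 concludes, and the proofs are collected in the Appendix.

## 2 Stochastic model of popularity

Let $\mathcal V$ be a set of $n$ users and $\mathcal C$ a set of $m$ channels. Influence among users is described by a row-stochastic matrix $P$. Channel $i$ has quality $q^{(i)}\in[0,1]$. User $v$ gives nonnegative weights $\alpha_v,\beta_v,\gamma_v$ to social influence, popularity, and quality, with $\alpha_v+\beta_v+\gamma_v=1$. The subscripts $\min$ and $\max$ denote extreme values over users or channels.

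A state is a matrix $z\in\{0,1\}^{\mathcal V\times\mathcal C}$, where $z_{v,i}=1$ means that user $v$ engages with channel $i$. The popularity of channel $i$ is

$$
\Pi^{(i)}(z)=\frac{\sum_v z_{v,i}}{\sum_j\sum_v z_{v,j}}\quad (z\ne0),\qquad \Pi^{(i)}(0)=\frac1m ,
$$

so that $\sum_i\Pi^{(i)}(z)=1$ in every state. The engagement chain $Y(t)$ of [1] evolves as follows. Given $Y(t)=z$, the entries of $Y(t+1)$ are independent Bernoulli variables with parameters

$$
\theta_v^{(i)}(z)=\alpha_v\sum_w P_{vw}z_{w,i}+\beta_v\Pi^{(i)}(z)+\gamma_v q^{(i)} . \tag{1}
$$

We write $W_{z'\leftarrow z}$ for the probability of moving from $z$ to $z'$. A probability distribution $\nu$ is invariant if $\nu(z')=\sum_z\nu(z)W_{z'\leftarrow z}$ for all $z'$.

### 2.1 Transitions into monopoly states

The monopoly of channel $i$ is the state $z^{\star,i}$ with entries $z^{\star,i}_{v,j}=\mathbf 1_{\{j=i\}}$. We denote the set of these $m$ states by $\mathcal Z^\star$.

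**Lemma 1 (Monopoly inequality).** *For every state $z$ and every channel $i$,*

$$
W_{z^{\star,i}\leftarrow z}\ \ge\ \prod_{v\in\mathcal V}\Big(\alpha_v\mathbf 1_{\{z=z^{\star,i}\}}+\beta_v\Pi^{(i)}(z)\Big)^{m}. \tag{2}
$$

The right-hand side is always at least $(\beta_{\min}\Pi^{(i)}(z))^{nm}$. At $z=z^{\star,i}$ it equals $\prod_v(1-\gamma_v)^m$, which is at least $(1-\gamma_{\max})^{nm}$.

## 3 Absorption without quality influence

We begin with users who give no weight to quality.

**Theorem 1 (Winner takes all).** *Let $\gamma_v=0$ and $\beta_v>0$ for all $v\in\mathcal V$. Then:*

1. *the absorbing states are exactly the monopoly states;*
2. *$z^{\star,i}$ is reachable in one step from every state $z$ with $\sum_v z_{v,i}\ge1$;*
3. *from every initial state, $Y$ is almost surely absorbed in $\mathcal Z^\star$.*

This statement contains [1, Theorem 1]. There, the last two claims assume a strongly connected network and are proved by induction along its paths. Connectivity is unnecessary because $P$ does not appear in (2).

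## 4 Ergodicity with quality influence

The next statement is [1, Theorem 3]. We recall it, with the same standard proof, in order to interpret the main theorem. None of our other proofs uses it.

**Theorem 2 (Ergodicity).** *Let $\gamma_v>0$ for all $v$ and $q^{(i)}\in(0,1)$ for all $i$. Then $Y$ has a unique invariant distribution $\nu_\gamma$. From every initial state, the law of $Y(t)$ converges to $\nu_\gamma$, and the time average of any real function of $Y(t)$ converges almost surely to its mean under $\nu_\gamma$.*

Under these assumptions, $\nu_\gamma(\mathcal Z^\star)$ is the long-run fraction of time spent in monopolies.

## 5 Metastability for small $\gamma$

Metastability has two aspects: each stay in a monopoly is long, and monopolies carry most of the invariant mass. We establish them independently of each other.

### 5.1 Residence time in a monopoly state

Let $p_i=1-W_{z^{\star,i}\leftarrow z^{\star,i}}$ be the probability of leaving $z^{\star,i}$ in one step. Let $\tau_i$ be the first time at which the chain started at $z^{\star,i}$ is in another state. Define

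$$
s_i=\Big(1-q^{(i)}+\sum_{j\ne i}q^{(j)}\Big)\sum_v\gamma_v .
$$

**Theorem 3 (Exit from a monopoly).** *If $s_i>0$, then*

$$
\frac{s_i}{1+s_i}\le p_i\le s_i,\qquad \frac1{s_i}\le\mathbb E[\tau_i]\le1+\frac1{s_i}.
$$

When $\gamma_{\max}\le1/(nm)$ we have $s_i\le1$, and hence

$$
\tfrac n2\big(1-q^{(i)}\big)\gamma_{\min}\le p_i\le n\big(1-q^{(i)}+(m-1)q_{\max}\big)\gamma_{\max}.
$$

These are the bounds of [1, Theorem 4], and their reciprocals give [1, Corollary 2].

### 5.2 Concentration of the invariant distribution

We now state the main theorem.

**Theorem 4 (Concentration on monopolies).** *Let $\beta_v>0$ for all $v\in\mathcal V$. Then every invariant distribution $\nu$ of $Y$ satisfies*

$$
1-\nu(\mathcal Z^\star)\ \le\ n\Big(\frac{m}{\beta_{\min}}\Big)^{nm}\gamma_{\max}. \tag{3}
$$

*In particular, for fixed $n$ and $m$, we have $\nu(\mathcal Z^\star)\to1$ as $\gamma_{\max}\to0$ with $\beta_{\min}$ bounded away from zero. More generally, this limit holds whenever $\gamma_{\max}/\beta_{\min}^{nm}\to0$.*

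The proof of [1, Theorem 5] ends with the bound (3) multiplied by $1+(m-1)q_{\max}$. Theorem 4 therefore covers every limit covered by that proof. It also allows $\alpha_v=0$, $\gamma_v=0$, and $q^{(i)}\in\{0,1\}$, and does not require the invariant distribution to be unique.

The statement in [1] does not specify how $\beta_v$ varies as $\gamma\to0$, although its proof needs the same condition as ours. The following example shows that positivity of the weights alone is not enough.

**Example 1.** Suppose that all users have the same positive weights $\alpha,\beta,\gamma$, and that $Q:=\sum_iq^{(i)}<1$. Let $e_v$ be the mean of $\sum_i z_{v,i}$ under an invariant distribution $\nu$. Summing (1) over the channels and taking means gives

$$
e=\alpha Pe+(\beta+\gamma Q)\mathbf 1 .
$$

Since $\alpha<1$, the only solution is $e_v=(\beta+\gamma Q)/(\beta+\gamma)$ for all $v$. In a monopoly each user engages with exactly one channel, so $e_v\ge\nu(\mathcal Z^\star)$. Therefore

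$$
1-\nu(\mathcal Z^\star)\ge(1-Q)\frac{\gamma}{\beta+\gamma}.
$$

Concentration thus fails along $\beta=\gamma\to0$. For fixed $\beta$, the example also shows that the linear order in $\gamma_{\max}$ in (3) cannot be improved.

## 6 Concluding remarks

We derived concentration on monopolies from one lower bound on the transition matrix and the definition of invariance. The same bound gives absorption on arbitrary networks when quality has zero weight and all popularity weights are positive.

As in [1], the constant in (3) is exponential in $nm$. For large populations, the bound is therefore informative only at very small quality weights. We have not determined the best dependence on $n$, $m$, and the network.

## Appendix

### A. Proof of Lemma 1

By independence, $W_{z^{\star,i}\leftarrow z}$ is a product with $m$ factors for each user $v$. One of them is $\theta_v^{(i)}(z)$, given by (1). The others are, for $j\ne i$,

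$$
1-\theta_v^{(j)}(z)=\alpha_v\sum_wP_{vw}(1-z_{w,j})+\beta_v\big(1-\Pi^{(j)}(z)\big)+\gamma_v\big(1-q^{(j)}\big). \tag{4}
$$

Each factor is thus a sum of three nonnegative terms. The first term equals $\alpha_v$ when $z=z^{\star,i}$. The second is at least $\beta_v\Pi^{(i)}(z)$, because $1-\Pi^{(j)}(z)\ge\Pi^{(i)}(z)$ for $j\ne i$. Multiplying these lower bounds gives (2). ∎

### B. Proof of Theorem 1

Since all $\gamma_v$ vanish, Lemma 1 gives $W_{z^{\star,i}\leftarrow z^{\star,i}}=1$, so monopolies are absorbing. It also gives $W_{z^{\star,i}\leftarrow z}>0$ whenever $\Pi^{(i)}(z)>0$, which proves claim 2.

Every state has a channel of positive popularity, and there are finitely many states. Hence $b:=\min_z\sum_iW_{z^{\star,i}\leftarrow z}$ is positive. It follows that no state outside $\mathcal Z^\star$ is absorbing, and that $\mathbb P(Y(t)\notin\mathcal Z^\star)\le(1-b)^t$ for $t\ge1$. This proves claims 1 and 3. ∎

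### C. Proof of Theorem 2

By (1) and (4), we have $\theta_v^{(i)}(z)\ge\gamma_vq^{(i)}>0$ and $1-\theta_v^{(i)}(z)\ge\gamma_v(1-q^{(i)})>0$. All transition probabilities are therefore positive, so $Y$ is irreducible and aperiodic. A finite irreducible aperiodic chain has a unique invariant distribution, converges to it in law, and has time averages converging almost surely to the invariant means [8, Sections 1.7–1.10]. ∎

### D. Proof of Theorem 3

From $z^{\star,i}$, the entries change independently. Entry $(v,j)$ changes with probability $x_{v,j}$, where $x_{v,i}=\gamma_v(1-q^{(i)})$ and $x_{v,j}=\gamma_vq^{(j)}$ for $j\ne i$. These numbers sum to $s_i$, so

$$
1-s_i\ \le\ \prod_{v,j}(1-x_{v,j})\ \le\ \prod_{v,j}\frac1{1+x_{v,j}}\ \le\ \frac1{1+s_i}.
$$

The first product equals $1-p_i$, which gives the bounds on $p_i$. Finally, $\tau_i$ is geometric with mean $1/p_i$. ∎

### E. Proof of Theorem 4

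Sum the invariance equation over the monopoly states and apply Lemma 1:

$$
\begin{aligned}
\nu(\mathcal Z^\star)
&=\sum_z\nu(z)\sum_iW_{z^{\star,i}\leftarrow z}\\
&\ge(1-\gamma_{\max})^{nm}\,\nu(\mathcal Z^\star)+\sum_{z\notin\mathcal Z^\star}\nu(z)\sum_i\big(\beta_{\min}\Pi^{(i)}(z)\big)^{nm}\\
&\ge(1-nm\gamma_{\max})\,\nu(\mathcal Z^\star)+m\Big(\frac{\beta_{\min}}m\Big)^{nm}\big(1-\nu(\mathcal Z^\star)\big).
\end{aligned}
$$

The last line uses Bernoulli's inequality for the first term. For the second it uses Jensen's inequality, since the $m$ popularities have average $1/m$. Rearranging and using $\nu(\mathcal Z^\star)\le1$ gives (3), from which the stated limits follow. ∎
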